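\documentclass[aps,prx,onecolumn,longbibliography,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Self-Duality of Gaussian Learning about the Higher Nishimori Line,\\ with Consequences for Critical Phases and for Group-Valued Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Ising ferromagnet at inverse temperature $\beta$, observed through Gaussian bond measurements of strength $\Delta$, has an enlarged replica symmetry on the \emph{higher Nishimori line} $\Delta=\beta$. We show that this line is the fixed line of an exact duality $\Delta\leftrightarrow\beta^2/\Delta$ between strong and weak measurements. The duality holds on every finite graph, for spins in any compact matrix group. For Ising spins it yields a differential inequality above the line. If the information gained about a logical bit is asymptotically independent of $\Delta$ on an interval above the line, then the bit is asymptotically either known or completely erased. An example shows that this can fail on every interval below the line. Under two further hypotheses, which we state but do not prove, the learning threshold of the critical planar model is exactly $\Delta=\beta_c$. On the line itself, we use inference to bound the \emph{unmeasured} ferromagnet. On every finite graph and at every temperature, the two-point function of the principal chiral model of any closed group $G\subset O(n)$ is at least the path capacity of bond percolation with parameter $\beta/(n+\beta)$. This gives low-temperature order, uniformly in $G$ and without reflection positivity, on every graph that carries random paths with exponential intersection tails.
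\end{abstract}
\maketitle

\section{Introduction}

Weak measurement of a deformed toric code is equivalent to Bayesian inference of an Ising configuration from noisy readings of its bonds~\cite{Putz,NJ}. The phase diagram of this learning problem has two axes, the inverse temperature $\beta$ and the measurement strength $\Delta$. Patil, P\"utz, Trebst, Zhu and Ludwig~\cite{Patil} found that Gaussian measurements have an enlarged replica symmetry when $\Delta=\beta$. On this higher Nishimori line, the Edwards--Anderson (EA) correlator equals the spin correlator of the unmeasured model. Wiese, Das and Nahum~\cite{WDN} found the same symmetry, and showed that on the line the whole overlap between the true configuration and a posterior sample is Ising distributed. Potts models are treated in Ref.~\cite{Potts}. Nishimori has given a related mapping for spin glasses with correlated disorder~\cite{Nish26a}, where the magnetization is an overlap between two temperatures~\cite{Nish26b}.

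This paper takes up two questions that these works leave. First, what does the line imply \emph{away} from it? The identification of $\Delta=\beta=\beta_c$ with the learning transition rests on renormalization group (RG) arguments and numerics. In particular, the general-dimensional phase diagram of Ref.~\cite{Patil} assumes that there are as few fixed points as possible. Second, the identity on the line has been used to transfer knowledge from the ferromagnet to the inference problem. Can it be used in the opposite direction?

\subsection*{Summary of results}

\subsubsection*{Strong--weak duality}

The learning problems at strengths $\Delta$ and $\Delta^*=\beta^2/\Delta$ are one disorder ensemble, read in two gauges and at two temperatures (Theorem~\ref{thm:dual}). If $Q$ denotes the EA correlator and $\Gamma$ the unmeasured correlator, then
\begin{equation}
Q(\Delta)\,Q(\Delta^*)\ \ge\ \Gamma^2 .
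\end{equation}
Equality holds at the self-dual point, where this is the identity of Ref.~\cite{Patil}.

\subsubsection*{Phases above the higher Nishimori line}

For Ising spins, let $u_t$ be the posterior mean of a product of spins at measurement strength $t$, and let $Q(t)=\E u_t^2$. Theorem~\ref{thm:diff} states that on every finite graph
\begin{equation}
\E\big[u_t^2(1-u_\Delta^2)\big]\ \le\ 4\Delta\,Q'(\Delta)
\qquad\text{whenever }\Delta^*\le t\le\Delta .
\end{equation}
In a phase governed by one attractive fixed point, scale-invariant observables do not depend on $\Delta$. The inequality then forces $u_\Delta$ onto the values $0,\pm1$. Such a phase with an intermediate posterior bias, as expected at weak measurement, therefore cannot occur above the line in any dimension. In an explicit family of graphs it fills the whole interval below the line.

We do \emph{not} prove unconditionally that the threshold of the critical lattice model is $\beta_c$. Corollary~\ref{cor:threshold} derives this from two stated hypotheses.

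\subsubsection*{Order in non-abelian ferromagnets}

For spins in a closed group $G\subset O(n)$, with arbitrary ferromagnetic couplings on an arbitrary finite graph, Theorem~\ref{thm:cap} gives
\begin{equation}
\frac1n\big\langle \operatorname{tr}\sigma_i^{-1}\sigma_j\big\rangle\ \ge\
\Big[\E\prod_{e\in\gamma\cap\gamma'}\Big(1+\frac{n}{\beta_e}\Big)\Big]^{-1}.
\end{equation}
Here $\gamma,\gamma'$ are independent copies of any random self-avoiding path from $i$ to $j$. The right-hand side is the second-moment lower bound for percolation with parameters $\beta_e/(n+\beta_e)$~\cite{LP}.

The classical proofs of non-abelian symmetry breaking on $\mathbb Z^d$ use reflection positivity~\cite{FSS} or Balaban's RG analysis~\cite{Balaban}; see also Ref.~\cite{Han}. The work closest to ours is by Garban and Spencer~\cite{GS}. Building on the synchronization estimator of Abbe, Massouli\'e, Montanari, Sly and Srivastava~\cite{AMMSS}, they proved order for compact groups \emph{with} quenched disorder on the ordinary Nishimori line. They could remove the disorder for $U(1)$, using a correlation inequality~\cite{MMP} that is not available for non-abelian groups. The higher Nishimori line supplies this step for every compact group. Among sphere-valued models with continuous symmetry, our result covers only $S^1$ and $S^3$, which are groups.

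Section~\ref{sec:setup} defines the model, and Secs.~\ref{sec:dual}--\ref{sec:order} treat the three results in turn. Three calculations are placed in the appendices. No replica limit is used.

\section{The Setup}\label{sec:setup}

Let $(V,E)$ be a finite graph, possibly with parallel edges, and give each edge an orientation $e=(x,y)$. Let $G$ be a closed subgroup of $O(n)$ or $U(n)$. On the real or complex $n\times n$ matrices, respectively, we use
\begin{equation}
(A,B)=\operatorname{Re}\operatorname{tr}A^\dagger B,\qquad |A|^2=(A,A).
\end{equation}
This inner product is invariant under left and right multiplication by $G$. A standard Gaussian matrix $\zeta$ has density proportional to $e^{-|\zeta|^2/2}$, and
\begin{equation}\label{eq:nu}
\E\,\zeta^\dagger\zeta=\E\,\zeta\zeta^\dagger=\nu\one,\qquad
\nu=\begin{cases}n&\text{(real case)},\\ 2n&\text{(complex case)}.\end{cases}
\end{equation}

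For $\sigma\in G^V$, write $\sigma_{xy}=\sigma_x^{-1}\sigma_y$, and $\sigma_e=\sigma_{xy}$ when $e=(x,y)$. Products and inverses of configurations are taken site by site. Given matrices $J=(J_e)$, the Gibbs measure $\langle\cdot\rangle_J$ has density proportional to $\exp\sum_e(J_e,\sigma_e)$ with respect to Haar measure. Fix two sites $i,j$ and put $C_J=\langle\sigma_{ij}\rangle_J$.

A configuration $h\in G^V$ acts by the gauge transformation $(h\cdot J)_e=h_xJ_eh_y^{-1}$. If $\sigma$ has law $\langle\cdot\rangle_J$, then $\sigma h^{-1}$ has law $\langle\cdot\rangle_{h\cdot J}$. Hence
\begin{equation}\label{eq:cov}
C_{h\cdot J}=h_i\,C_J\,h_j^{-1}.
\end{equation}

The \emph{ferromagnet}, or principal chiral model, has $J_e=\beta_e\one$ with $\beta_e\ge0$. Its correlator is $\Gamma(\beta)=(C_{\beta\one},\one)/n$.

In the \emph{learning problem}, a true configuration $q$ is drawn from the ferromagnet. The observer receives
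\begin{equation}
m_e=q_e+\zeta_e/\sqrt{\Delta_e},
\end{equation}
where the $\zeta_e$ are independent standard Gaussian matrices. Since $|\sigma_e|^2=n$ is constant, Bayes' rule gives the posterior $\langle\cdot\rangle_J$ with
\begin{equation}\label{eq:J}
J_e=\beta_e\one+\Delta_em_e=\beta_e\one+\Delta_eq_e+\sqrt{\Delta_e}\,\zeta_e .
\end{equation}
We call $J$ the record. The EA correlator is $Q(\beta,\Delta)=\E|C_J|^2/n$. It is nondecreasing in $\Delta$, because a weaker measurement can be obtained from a stronger one by adding noise. For $G=\{\pm1\}$ this is the Gaussian protocol of Ref.~\cite{Patil}. The case $\beta=0$ is the ordinary Nishimori line.

\section{A Duality between Strong and Weak Measurements}\label{sec:dual}

Assume $\beta_e,\Delta_e>0$, and define the dual strengths and the rescaled record by
\begin{equation}
\Delta_e^*=\beta_e^2/\Delta_e,\qquad J^*_e=(\beta_e/\Delta_e)\,J_e .
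\end{equation}

\begin{theorem}\label{thm:dual}
Let $(q,J)$ be the true configuration and the record at $(\beta,\Delta)$.
\begin{enumerate}
\item[(a)] The pair $(q^{-1},\,q\cdot J^*)$ is distributed as the true configuration and the record at $(\beta,\Delta^*)$.
\item[(b)] Given $(q,J)$, draw $\tau$ from $\langle\cdot\rangle_{J^*}$. Then $q\tau^{-1}$ is distributed as the ferromagnet, and $\E(C_J,C_{J^*})=n\Gamma(\beta)$.
\item[(c)] $Q(\beta,\Delta)\,Q(\beta,\Delta^*)\ge\Gamma(\beta)^2$, and $Q(\beta,\beta)=\Gamma(\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Eq.~\eqref{eq:J},
\begin{equation}
(q\cdot J^*)_e=\beta_e\one+\Delta_e^*\,q_xq_y^{-1}+\sqrt{\Delta_e^*}\;q_x\zeta_eq_y^{-1}.
\end{equation}
Here $q_xq_y^{-1}=(q^{-1})_e$. The rotated noise is again standard Gaussian and independent of $q$. Finally, $q^{-1}$ has the same law as $q$, because Haar measure is invariant under inversion and $((q^{-1})_e,\one)=(q_e,\one)$.

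(b) We use a form of Nishimori's gauge average~\cite{Nish81}. Put $a_e=\sqrt{\Delta_e}$ and $b_e=\sqrt{\Delta_e^*}$, so that $a_eb_e=\beta_e$. Give $\sigma,h\in G^V$ and matrices $g=(g_e)$ a joint density proportional to
\begin{equation}\label{eq:joint}
\prod_e e^{-\frac12|g_e|^2+a_e(g_e,\sigma_e)+b_e(g_e,h_e)}
\ \propto\
\prod_e e^{\beta_e(\sigma_e,h_e)}\,e^{-\frac12|g_e-a_e\sigma_e-b_eh_e|^2}.
\end{equation}
Set $q=\sigma h^{-1}$ and $J=h\cdot(ag)$. Then $q_e=h_x\sigma_eh_y^{-1}$ and $(\sigma_e,h_e)=(q_e,\one)$. The right-hand form of Eq.~\eqref{eq:joint} shows that $(q,J)$ has the law of the learning problem, and that $h$ is Haar distributed and independent of $(q,J)$. Also $J^*=h\cdot(bg)$.

The left-hand form shows that, given $g$, the configurations $\sigma$ and $h$ are independent, with laws $\langle\cdot\rangle_{ag}$ and $\langle\cdot\rangle_{bg}$. Given $(\sigma,h,g)$, draw $h'$ from $\langle\cdot\rangle_{bg}$. Then $\tau=h'h^{-1}$ has conditional law $\langle\cdot\rangle_{J^*}$. Moreover, $q\tau^{-1}=\sigma h'^{-1}$ has the same law as $\sigma h^{-1}=q$. Therefore
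\begin{equation}
n\Gamma=\E\big((q\tau^{-1})_{ij},\one\big)=\E(q_{ij},\tau_{ij})=\E(C_J,C_{J^*}),
\end{equation}
where the last step conditions on $J$.

(c) By Eq.~\eqref{eq:cov} and part (a), $\E|C_{J^*}|^2=\E|C_{q\cdot J^*}|^2=nQ(\beta,\Delta^*)$. Now apply the Cauchy--Schwarz inequality to (b). When $\Delta=\beta$ we have $J^*=J$, and (b) is the stated equality.
\end{proof}

Three consequences follow at once for uniform couplings.

\emph{Exponents.} Suppose that at $\beta_c$ the EA correlator decays as $|i-j|^{-2X_2(\Delta)+o(1)}$, and that the unmeasured spin has scaling dimension $X_\sigma$. Then
\begin{equation}
X_2(\Delta)+X_2(\beta_c^2/\Delta)\le 2X_\sigma .
\end{equation}

\emph{Irrelevance implies learning.} Take a sequence of systems in which $\Gamma$ stays bounded away from zero. Suppose that measurements of strength $\Delta^*$ are asymptotically uninformative, meaning $Q(\beta,\Delta^*)-\Gamma^2\to0$. Then $Q(\beta,\Delta)\to1$. So for the planar Ising model, the predicted irrelevance of all $\Delta<\beta_c$ would by itself imply perfect learning of the logical bit for all $\Delta>\beta_c$.

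\emph{A mirror transition.} In Eq.~\eqref{eq:joint}, $ag=h^{-1}\cdot J$ is the record scrambled by an independent random gauge $h$, so that only its gauge-invariant content remains. The posterior of $h$ given $g$ is $\langle\cdot\rangle_{bg}$. Hence $\E\,|\E[h_{ij}\,|\,g]|^2=nQ(\beta,\Delta^*)$. Every learning threshold $\Delta_c(\beta)$ thus has a mirror image at $\beta^2/\Delta_c(\beta)$, below which the record can be unscrambled.

\section{Exact Results above the Higher Nishimori Line}\label{sec:above}

In this section $G=\{\pm1\}$, and $\beta>0$ and $\Delta$ are the same on all edges. Let $s(\sigma)$ be a product of an even number of spins. The main example is the logical bit of the deformed surface code~\cite{Putz}. There the left and right sides of an $L\times L$ square are each merged into one spin, and $s$ is the product of these two spins.

We couple all measurement strengths by means of independent Brownian motions $B_e$:
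\begin{equation}
J_e(t)=\beta+t\,q_e+B_e(t).
\end{equation}
Let $\F_t$ be the $\sigma$-algebra generated by this record up to time $t$. Put
\begin{equation}
u_t=\langle s\rangle_{J(t)}=\E[s(q)\,|\,\F_t],\qquad Q(t)=\E u_t^2 .
\end{equation}
Then $u_t$ is a martingale. A standard identity, derived in App.~\ref{app:deriv}, is
\begin{equation}\label{eq:deriv}
Q'(t)=\sum_e\E\,(\partial u_t/\partial J_e)^2 .
\end{equation}

\subsection{A differential inequality}

\begin{theorem}\label{thm:diff}
On every finite graph, for $\Delta\ge\beta$ and $\beta^2/\Delta\le t\le\Delta$,
\begin{equation}\label{eq:diff}
\E\big[u_t^2(1-u_\Delta^2)\big]\le4\Delta\,Q'(\Delta).
\end{equation}
\end{theorem}

The Gaussian Poincar\'e inequality controls the fluctuations that come from the noise. The difficulty lies in those that come from the true configuration, which may be critical. The duality controls these with no assumption on the correlations of the ferromagnet.

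\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm, and set
\begin{equation}
F=s(q)\,u_\Delta,\qquad \Phi(q)=\E[F\,|\,q],\qquad \delta^2=\Delta\,Q'(\Delta).
\end{equation}
Given $q$, the $J_e(\Delta)$ are independent Gaussians of variance $\Delta$. The Gaussian Poincar\'e inequality and Eq.~\eqref{eq:deriv} give
\begin{equation}\label{eq:poinc}
\|F-\Phi(q)\|\le\delta .
\end{equation}

By gauge covariance,
\begin{equation}
F=\langle s\rangle_{q\cdot J(\Delta)}=\langle s\rangle_{(\Delta/\beta)\,q\cdot J^*},
\qquad J^*=(\beta/\Delta)J(\Delta).
\end{equation}
Since $q^{-1}=q$, Theorem~\ref{thm:dual}(a) says that $(q,\,q\cdot J^*)$ has the same law as $(q,J(\Delta^*))$. Therefore the variable
\begin{equation}
H=\langle s\rangle_{(\Delta/\beta)\,J(\Delta^*)}
\end{equation}
has the same joint law with $q$ as $F$ does. So Eq.~\eqref{eq:poinc} also holds for $H$, and $\|F-H\|\le2\delta$.

Because $\Delta^*\le t$, the variable $H$ is $\F_t$-measurable. The best $\F_t$-measurable approximation to $F$ is $w=\E[F\,|\,\F_t]$, so $\|F-w\|\le2\delta$. Because $t\le\Delta$, conditioning first on $\F_\Delta$ gives $w=\E[u_\Delta^2\,|\,\F_t]$. Jensen's inequality then gives $w\ge u_t^2$. Using $F^2=u_\Delta^2$, we conclude that
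\begin{equation*}
4\delta^2\ \ge\ \E F^2-\E w^2\ =\ \E\big[w(1-u_\Delta^2)\big]\ \ge\ \E\big[u_t^2(1-u_\Delta^2)\big].\qedhere
\end{equation*}
\end{proof}

\subsection{Plateaus and the learning threshold}

Fix $\beta$ and take any sequence of graphs and observables, indexed by $L$. Call $[\Delta_1,\Delta_2]$, with $0<\Delta_1<\Delta_2$, a \emph{plateau} if
\begin{equation}
\epsilon_L:=Q_L(\Delta_2)-Q_L(\Delta_1)\to0 .
\end{equation}
This is how a phase with a single attractive fixed point is expected to behave. The coherent information $I_c$ of Ref.~\cite{Putz} is the mean posterior entropy of $s$ in bits. Pinsker's inequality gives $I_c(\Delta_1)-I_c(\Delta_2)\ge\epsilon_L/(2\ln2)$, so a plateau of $I_c$ is a plateau in our sense.

We say that there is \emph{no erasure at strength $t$} if
\begin{equation}\label{eq:noatom}
\lim_{\eta\downarrow0}\ \limsup_{L\to\infty}\ \PP(|u_t|<\eta)=0 .
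\end{equation}

\begin{corollary}\label{cor:plateau}
Let $[\Delta_1,\Delta_2]$ be a plateau with $\Delta_1\ge\beta$.
\begin{enumerate}
\item[(a)] For every $\Delta\in[\Delta_1,\Delta_2]$, the distance from $u_\Delta$ to $\{-1,0,1\}$ tends to zero in probability.
\item[(b)] If there is no erasure at some $t\in[\beta^2/\Delta_1,\Delta_1]$, then $Q_L(\Delta)\to1$ for all $\Delta\ge\Delta_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $t\in[\beta^2/\Delta_1,\Delta_1]$ and put $D(\Delta)=\E[u_t^2(1-u_\Delta^2)]$. For $\Delta\in[\Delta_1,\Delta_2]$, the martingale property gives
\begin{equation}
D(\Delta_1)-D(\Delta)=\E\big[u_t^2(u_\Delta-u_{\Delta_1})^2\big]\le\|u_\Delta-u_{\Delta_1}\|^2\le\epsilon_L .
\end{equation}
Equation~\eqref{eq:diff} applies throughout this interval. Dividing it by $\Delta$ and integrating, we obtain
\begin{equation}
D(\Delta_1)\le\Big(1+\frac{4}{\ln(\Delta_2/\Delta_1)}\Big)\epsilon_L\to0 .
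\end{equation}
Taking $t=\Delta_1$ proves (a) at $\Delta_1$. The bound $\|u_\Delta-u_{\Delta_1}\|^2\le\epsilon_L$ extends it to the interval. For (b), use
\begin{equation*}
1-Q_L(\Delta_1)\le\PP(|u_t|<\eta)+\eta^{-2}D(\Delta_1),
\end{equation*}
let $L\to\infty$ and then $\eta\downarrow0$, and recall that $Q_L$ is nondecreasing.
\end{proof}

The condition $\Delta_1\ge\beta$ is optimal. For each $\beta>0$, App.~\ref{app:example} gives graphs on which $u_\Delta\to\tanh1$ for every $\Delta<\beta$. Over all graphs, then, the higher Nishimori line is exactly the upper boundary of the region where a plateau with intermediate bias can occur.

\begin{corollary}[conditional location of the threshold]\label{cor:threshold}
Consider the logical bit of the $L\times L$ square at $\beta=\beta_c$. Assume that
\begin{enumerate}
\item[(H1)] there is no erasure at the higher Nishimori point $t=\beta_c$;
\item[(H2)] every interval $(\beta_c,\beta_c+\varepsilon)$ contains a plateau.
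\end{enumerate}
Then $Q_L(\Delta)\to1$ if and only if $\Delta>\beta_c$.
\end{corollary}

\begin{proof}
For $\Delta>\beta_c$, apply Corollary~\ref{cor:plateau}(b) with $t=\beta_c$ to a plateau inside $(\beta_c,\Delta)$. For $\Delta\le\beta_c$ we have $Q_L(\Delta)\le Q_L(\beta_c)=\Gamma_L$. Here $\Gamma_L$ is a crossing probability of the square for the critical FK--Ising model. Such probabilities are bounded away from $0$ and $1$, uniformly in $L$ and in the boundary conditions~\cite{DHN}.
\end{proof}

Planarity enters only through $\limsup_L\Gamma_L<1$.

\section{Long-Range Order in Group-Valued Ferromagnets}\label{sec:order}

We return to a general group $G$ and to edge-dependent couplings. Edges with $\beta_e=0$ are deleted. For a probability measure $\mu$ on self-avoiding paths from $i$ to $j$, define
\begin{equation}
\mathcal E(\mu)=\sum_{\gamma,\gamma'}\mu(\gamma)\mu(\gamma')\prod_{e\in\gamma\cap\gamma'}\Big(1+\frac{\nu}{\beta_e}\Big),
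\end{equation}
where $\gamma\cap\gamma'$ is the set of common edges and $\nu$ is given by Eq.~\eqref{eq:nu}.

\begin{theorem}\label{thm:cap}
For every closed subgroup $G$ of $O(n)$ or $U(n)$, every finite graph, all couplings $\beta_e>0$ and every $\mu$,
\begin{equation}\label{eq:cap}
\Gamma(\beta)\ \ge\ Q(0,\beta)\ \ge\ 1/\mathcal E(\mu).
\end{equation}
\end{theorem}

The first inequality says that the ferromagnet is at least as ordered as the corresponding Gaussian gauge glass on the ordinary Nishimori line. It replaces the abelian inequality used in Ref.~\cite{GS}. The second inequality uses the path estimator of Ref.~\cite{AMMSS}.

\begin{proof}
Measure with strengths $\Delta=\beta$, and let the true configuration have couplings $\beta'$, equal to either $0$ or $\beta$. Call a square-integrable, matrix-valued estimator $\Psi(m)$ covariant if $\Psi(h\cdot m)=h_i\Psi(m)h_j^{-1}$. Set $A=q\cdot m$, so that
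\begin{equation}\label{eq:A}
A_e=\one+\xi_e,\qquad \xi_e=q_x\zeta_eq_y^{-1}/\sqrt{\beta_e}.
\end{equation}
The $\xi_e$ are independent centered Gaussian matrices, and their law does not depend on $\beta'$.

Covariance gives $(\Psi(m),q_{ij})=(\Psi(A),\one)$ and $|\Psi(m)|=|\Psi(A)|$. Since $C_J=\E[q_{ij}\,|\,m]$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:var}
nQ(\beta',\beta)\ \E|\Psi(A)|^2\ \ge\ \big[\E(\Psi(A),\one)\big]^2 .
\end{equation}
Neither expectation involving $A$ depends on $\beta'$.

First take $\Psi(m)=C_{\beta m}$, the posterior mean when $\beta'=0$. It is covariant by Eq.~\eqref{eq:cov}. Evaluating at $\beta'=0$ shows that both expectations equal $nQ(0,\beta)$. Equation~\eqref{eq:var} at $\beta'=\beta$ then gives $Q(\beta,\beta)\ge Q(0,\beta)$. By Theorem~\ref{thm:dual}(c), this is the first inequality.

Next take $\Psi(m)=\sum_\gamma\mu(\gamma)\,m_\gamma$. Here $m_\gamma$ is the ordered product of the $m_e$ along $\gamma$, with $m_e^\dagger$ for an edge traversed backwards. This estimator is covariant. A path uses each edge at most once, so $\E A_\gamma=\one$ and $\E(\Psi(A),\one)=n$. Appendix~\ref{app:moment} shows that $\E|\Psi(A)|^2\le n\mathcal E(\mu)$. Equation~\eqref{eq:var} at $\beta'=0$ gives the second inequality.
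\end{proof}

The constant $\nu$ cannot be lowered. On a single edge with $G=O(n)$ or $U(n)$ one has $\Gamma=\beta/\nu+O(\beta^2)$, while the bound is $\beta/(\nu+\beta)$.

An infinite, locally finite graph has \emph{exponential intersection tails} from a site $o$ if there is a probability measure $\mu$ on infinite self-avoiding paths from $o$, and there are constants $C<\infty$ and $\rho<1$, such that
\begin{equation}\label{eq:EIT}
(\mu\times\mu)\big(|\gamma\cap\gamma'|\ge k\big)\le C\rho^k\qquad(k\ge1).
\end{equation}

\begin{corollary}\label{cor:order}
Assume Eq.~\eqref{eq:EIT}. Let $\beta_e\ge\beta_0$ on the edges used by $\mu$, and let $\beta_e\ge0$ be arbitrary elsewhere. Put $\lambda=\nu/\beta_0$ and suppose that $\rho(1+\lambda)<1$. Then in every finite set $\Lambda\ni o$, with the spins outside $\Lambda$ fixed to $\one$,
\begin{equation}
\frac1n\big\langle\operatorname{Re}\operatorname{tr}\sigma_o\big\rangle\ \ge\ \Big[1+\frac{C\rho\lambda}{1-\rho(1+\lambda)}\Big]^{-1}.
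\end{equation}
\end{corollary}

\begin{proof}
Merge the complement of $\Lambda$ into one site $\partial$, and stop each path when it first reaches $\partial$. By the global symmetry, the left-hand side is the correlator $\Gamma$ between $o$ and $\partial$. Stopping the paths can only reduce their intersections. With $N=|\gamma\cap\gamma'|$, we therefore have
\begin{equation*}
\mathcal E\le\E(1+\lambda)^N=1+\lambda\sum_{k\ge1}(1+\lambda)^{k-1}\PP(N\ge k)\le1+\frac{C\rho\lambda}{1-\rho(1+\lambda)}.
\end{equation*}
Now apply Theorem~\ref{thm:cap}.
\end{proof}

Benjamini, Pemantle and Peres proved Eq.~\eqref{eq:EIT} for $\mathbb Z^3$~\cite{BPP}. So suppose that the couplings are at least $\beta_0$ on a copy of $\mathbb Z^3$ inside a locally finite graph. Then the magnetization on that copy is at least $1-C'\nu/\beta_0$ once $\beta_0/\nu$ exceeds an absolute constant. The constant $C'$ is absolute as well. It depends neither on the group nor on the other ferromagnetic couplings.

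A Cayley graph with exponential growth rate $r>1$ contains a tree of branching number $r$~\cite{LP}. For each $\rho\in(1/r,1)$, that tree has a unit flow that is at most $C\rho^k$ on every edge at depth $k$. The associated path measure satisfies Eq.~\eqref{eq:EIT}. Every compact group therefore orders on such a graph when $\beta_0>\nu/(r-1)$.

\section{Discussion and Outlook}

All three theorems come from Eq.~\eqref{eq:joint}. It treats the true configuration and the observer's reference gauge as two replicas in the same disorder, at inverse temperatures $\sqrt\Delta$ and $\beta/\sqrt\Delta$. Exchanging them gives the duality. Above the line, the observer can simulate the dual experiment, which gives Theorem~\ref{thm:diff}. On the line the two replicas are identically distributed, so that successful inference forces the ferromagnet to order.

The unconditional location of the Gaussian learning threshold remains open. For the planar logical bit, Corollary~\ref{cor:threshold} leaves two ways for it to differ from $\beta_c$. Either the bit is completely erased with positive probability at the higher Nishimori point, as happens in percolation, or there is an interval just above that point with no plateau, as on a line of fixed points. Excluding the second possibility will presumably require a property special to Ising spins, since clock models are expected to have intermediate critical phases~\cite{MT}.

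It would also be interesting to know whether the first inequality in Eq.~\eqref{eq:cap} can be reversed after multiplying the couplings by a constant. Since $Q(0,\Delta)$ is monotone in $\Delta$, this would give an approximate Ginibre inequality for non-abelian groups.

\appendix

\section{Derivative of the Edwards--Anderson Correlator}\label{app:deriv}

We derive Eq.~\eqref{eq:deriv}. Write $y_e=\langle\sigma_e\rangle_J$ and
\begin{equation}
c_e=\partial\langle s\rangle_J/\partial J_e=\langle s\sigma_e\rangle_J-\langle s\rangle_J\,y_e .
\end{equation}
Since $\sigma_e^2=1$, we have $\partial c_e/\partial J_e=-2y_ec_e$. It\^o's formula gives
\begin{equation}
du_t=\sum_ec_e\,dW_e,\qquad dW_e=dJ_e-y_e\,dt .
\end{equation}
Because $y_e=\E[q_e\,|\,\F_t]$, the $W_e$ are continuous $\F_t$-martingales. Their covariations are $dW_e\,dW_f=\delta_{ef}\,dt$. The It\^o isometry now gives $Q'(t)=\sum_e\E c_e^2$.

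\section{A Plateau Filling the Region below the Line}\label{app:example}

Put $\theta=\tanh\beta$. Join $i$ and $j$ by $k=\lceil\theta^{-L}\rceil$ internally disjoint paths of length $L$, and let $s=\sigma_i\sigma_j$. For each path $p$ set $T_p=\prod_{e\in p}\tanh J_e$. The series and parallel rules give
\begin{equation}
u_\Delta=\tanh\Big(\sum_p\operatorname{artanh}T_p\Big).
\end{equation}

Let $\kappa(\Delta)$ be the EA correlator of a single edge. It is strictly increasing by Eq.~\eqref{eq:deriv}, and $\kappa(\beta)=\theta$ by Theorem~\ref{thm:dual}(c). On an isolated path the bonds are independent, so $T_p$ has mean $\theta^L$ and second moment $\kappa^L$.

In the full graph, the paths are independent given $s(q)=\pm1$. The record on each path then has density $(1\pm T_p)/(1\pm\theta^L)$ relative to the isolated case. Hence
\begin{equation}
\E[T_p\,|\,s=\pm1]=\frac{\theta^L\pm\kappa^L}{1\pm\theta^L},\qquad
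\E[T_p^2\,|\,s=\pm1]\le\frac{2\kappa^L}{1-\theta^L}.
\end{equation}
For $\Delta<\beta$ we have $k\theta^L\to1$ and $k\kappa^L\to0$. So $\sum_pT_p\to1$ and $\sum_pT_p^2\to0$ in probability, and therefore $u_\Delta\to\tanh1$. Every closed interval in $(0,\beta)$ is thus a plateau on which the conclusion of Corollary~\ref{cor:plateau}(a) fails.

\section{Second Moment of the Path Estimator}\label{app:moment}

Using Eq.~\eqref{eq:A}, expand $A_\gamma=\sum_{S\subset\gamma}\xi_{\gamma,S}$. Here $\xi_{\gamma,S}$ is the product of the factors $\xi_e$ or $\xi_e^\dagger$ with $e\in S$, in the order in which $\gamma$ meets them. Integrating out the last factor repeatedly with Eq.~\eqref{eq:nu} gives
\begin{equation}
\E|\xi_{\gamma,S}|^2=n\prod_{e\in S}\frac{\nu}{\beta_e}.
\end{equation}

If $S\ne S'$, then $(\xi_{\gamma,S},\xi_{\gamma',S'})$ is odd in some $\xi_e$, so its mean is zero. If $S=S'$, the Cauchy--Schwarz inequality bounds its mean by $n\prod_{e\in S}\nu/\beta_e$, whatever the orders and orientations of the two paths. Summing over $S\subset\gamma\cap\gamma'$, we find
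\begin{equation}
\E(A_\gamma,A_{\gamma'})\le n\prod_{e\in\gamma\cap\gamma'}\Big(1+\frac{\nu}{\beta_e}\Big).
\end{equation}
Averaging over $\mu\times\mu$ gives $\E|\Psi(A)|^2\le n\mathcal E(\mu)$.

\end{document}
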